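# The Number of Anomalies Detected by One-Class Support Vector Machines With Privileged Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-class Support Vector Machine (OC-SVM), the parameter $\nu$ is the limiting fraction of examples declared anomalous (Schölkopf et al. [1]). For the model with privileged information (OC-SVM+, Burnaev and Smolyakov [2]), Lange et al. [3] proved that $\nu$ is an upper bound on this fraction. In this paper, we ask how many anomalies OC-SVM+ actually finds. For jointly normal features, radial basis function kernels and fixed hyperparameters, it flags only $l^{r^2+o(1)}$ of $l$ training examples, whatever the value of $\nu$. Here $r$ is the largest canonical correlation between the original and privileged features. More generally, we find the exponent and the limit shape of the domain for a class of light-tailed distributions, with hyperparameters that may vary with $l$, and we locate the threshold at which the fraction $\nu$ is recovered. We also treat arbitrary privileged kernels. For bounded original features and noisy privileged ones, the fraction tends to $\nu$ if and only if OC-SVM+ has the same limit as OC-SVM.

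## I. Introduction

### A. Privileged information

Vapnik and Vashist [4] proposed to exploit features that are known only for the training examples. In their construction, the slack variables of an SVM become values of a *correcting function* $f^*$ of these privileged features. The decision function $f$ still depends only on the original features. OC-SVM+ applies this construction to anomaly detection, and a point $x$ is declared anomalous when $f(x)<0$.

### B. The $\nu$-property

A user of OC-SVM can prescribe the alarm rate in advance, because the fraction of anomalies tends to $\nu$. We call this the *$\nu$-property*. It holds because an example with positive slack is the same thing as an anomaly.

In OC-SVM+, every anomaly has positive slack, but the converse fails [3]. This gives only an inequality. We study the size of the gap, and what happens to the model when the gap closes.

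### C. Paper contribution and structure

We obtain three results.

1. For every privileged kernel and every regularization, the $\nu$-property removes the effect of noisy privileged features from the limit of the decision function (Theorem 1).
2. For radial basis function (RBF) kernels, the anomaly set is one side of a rectangle of very small probability. This bounds the number of anomalies uniformly over $\nu$ and the privileged hyperparameters (Theorem 2).
3. For light-tailed distributions, the resulting exponent is exact. We also identify the limit domain and the transition to OC-SVM (Theorem 3).

Section II reviews earlier work, and Section III describes the models. Section IV states the results, and Section V applies them to normal data. Sections VI and VII contain the discussion and conclusion. The longer proofs are in Appendix C.

## II. Related work

### A. Privileged information

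The closest studies are those of Burnaev and Smolyakov [2] and Lange et al. [3]. The former plotted the fraction of rejected test examples against the hyperparameters for three synthetic data sets. The latter developed a Sequential Minimal Optimization (SMO) algorithm and proved the upper bound $\nu$ [3, Proposition 1]. We know of no sharper bound and of no large-sample analysis of OC-SVM+.

In the supervised setting, Pechyony and Vapnik [5] and Sharoni and Sabato [6] studied risk bounds for privileged empirical risk minimization. Lapin et al. [7] related the solutions of SVM+ to those of weighted SVMs on a given sample. Bokov et al. [8] measured the value of privileged information by PAC-Bayesian methods.

### B. Asymptotic methods

The $\nu$-property of OC-SVM is due to Schölkopf et al. [1]. Vert and Vert [9] analyzed OC-SVM with a shrinking bandwidth.

Several of our tools come from other work. Replacing one example is the basic device of algorithmic stability (Bousquet and Elisseeff [10]). The small effective dimension of RBF spaces was emphasized by Belkin [11]. Witsenhausen [12] bounded probabilities of rectangles through maximal correlation, and the exponent $1-r^2$ is familiar from reverse hypercontractivity (Mossel et al. [13]). We describe tails by a homogeneous function, as in the theory of limit sets of samples (Davis et al. [14], Nolde and Wadsworth [15]).

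## III. One-class SVM models

The examples $(x_k,z_k)$, $k=1,\dots,l$, are independent copies of $(X,Z)$. Here $X\in\mathbb R^d$ is original and $Z$ is privileged ($z_k$ is written $x_k^*$ in [3]). The joint law is $P$, its marginals are $P_X$ and $P_Z$, and the empirical law is $P_l$.

We fix $\nu\in(0,1)$ and the original kernel
$$K(x,y)=e^{-|x-y|^2/\sigma^2},\qquad \kappa=\int K(0,y)\,dy .$$
The reproducing kernel Hilbert spaces of $K$ and of the privileged kernel $K^*$ are $\mathcal H$ and $\mathcal H^*$, and $\|\cdot\|$ is the norm in either. We write $|D|$ for the volume of a set $D$, and $u_+=\max(u,0)$. For random quantities, limits and $o(1)$ terms are understood in probability as $l\to\infty$.

### A. One-class SVM

OC-SVM returns $f=h-\rho$, where $(h,\rho)\in\mathcal H\times\mathbb R$ minimizes
$$I_l(h,\rho)=\frac12\|h\|^2-\rho+\frac1{\nu l}\sum_k(\rho-h(x_k))_+ .$$
Let $I=\mathbb E I_l$ and $\mathcal F_c=\{h-\rho:\|h\|\le1,\ c\le\rho\le1\}$. The next lemma collects standard facts in the form we need.

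**Lemma 1.** *Let $X$ have a density and a connected support, and let $c>0$.*

*(a) The quantity $\omega_c(t)=\sup_{\mathcal F_c}P_X(|f|\le t)$ tends to $0$ as $t\to0$. Uniformly over $\mathcal F_c$, for each fixed $t>0$,*
$$P_l(f<0)=P_X(f<0)+o(1),\qquad P_l(|f|\le t)\le\omega_c(2t)+o(1).$$

*(b) Let $f_n=h_n-\rho_n$ and $f_n'=h_n'-\rho_n'$ lie in $\mathcal F_c$. If $\|h_n-h_n'\|\to0$ and both $P_X(f_n<0)$ and $P_X(f_n'<0)$ tend to $\nu$, then $\rho_n-\rho_n'\to0$.*

*(c) $I$ has a unique minimizer $(h_\infty,\rho_\infty)$. The function $f_\infty=h_\infty-\rho_\infty$ lies in $\mathcal F_{c'}$ for some $c'>0$, and $P_X(f_\infty<0)=\nu$.*

*(d) If random functions $f=h-\rho\in\mathcal F_0$ satisfy $I_l(h,\rho)\le I_l(h_\infty,\rho_\infty)+o(1)$, then $\|f-f_\infty\|_\infty\to0$. This convergence in turn implies that $P_X(f<0)$ and $P_l(f<0)$ tend to $\nu$.*

Thus $f_\infty$ is the limit of OC-SVM. It does not involve $Z$.

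### B. One-class SVM with privileged information

Put $f=h-\rho$, $f^*=h^*+b^*$ and $\lambda=\gamma/(\nu l)$, where $h^*\in\mathcal H^*$ and $\gamma>0$. We divide the primal objective of [2], [3] by $\nu l$ and eliminate the auxiliary variables $\zeta_k$. The problem becomes
$$\min\ J=\tfrac12Q-U\qquad\text{s.t.}\quad f(x_k)+f^*(z_k)\ge0,\quad k=1,\dots,l, \tag{1}$$
where
$$Q=\|h\|^2+\lambda\|h^*\|^2,\qquad U=\rho-\frac1{\nu l}\sum_kf^*(z_k)_+ .$$
The Karush–Kuhn–Tucker conditions [3] provide $\alpha_k\ge0$ and $\delta_k\in[0,1]$ such that $\sum_k\alpha_k=\sum_k\delta_k=\nu l$ and
$$h=\frac1{\nu l}\sum_k\alpha_kK(x_k,\cdot),\qquad h^*=\frac1\gamma\sum_k(\alpha_k-\delta_k)K^*(z_k,\cdot), \tag{2}$$
$$\alpha_k\big(f(x_k)+f^*(z_k)\big)=0,\qquad
\delta_k=\begin{cases}1,&f^*(z_k)>0,\\0,&f^*(z_k)<0.\end{cases} \tag{3}$$
If the solution is not unique, any measurable choice may be used. We study the anomaly set, the domain, the number of training anomalies and the alarm probability:
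$$A=\{f<0\},\qquad\Omega=\{f\ge0\},\qquad N=\#\{k:x_k\in A\},\qquad\nu_l=P_X(A).$$

**Proposition 1.** *Every solution has the following properties.*

*(a) If $x_k\in A$, then $\delta_k=1$, so $\nu l-N=\sum_{x_k\notin A}\delta_k$. At least $(1-\nu)l$ examples have $f^*(z_k)\le0$.*

*(b) $0<h\le\|h\|\le1$ and $\int h=\kappa$.*

*(c) $1/l\le\|h\|^2\le Q\le\rho\le\|h\|$.*

*(d) If some feasible point of (1) has values $Q_0$ and $U_0>0$, then $|\Omega|\le\kappa Q_0/U_0^2$.*

*Proof.* Part (a), which is essentially in [3], follows from (1) and (3). Part (b) follows from (2). Since $K\ge0$, we also have $\|h\|^2\ge\sum_k(\alpha_k/\nu l)^2\ge1/l$.

The feasible set is a cone, and scaling by $t\ge0$ changes $J$ to $t^2Q/2-tU$. At a solution the best $t$ is $1$, so $Q=U\le\rho$ and $J=-Q/2$. Some $x_k$ is not an anomaly, whence $\rho\le h(x_k)\le\|h\|$. This proves (c).

Scaling the point in (d) gives $J\le-U_0^2/(2Q_0)$, so $\rho\ge Q\ge U_0^2/Q_0$. Finally, $\rho|\Omega|\le\int h=\kappa$. ∎

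## IV. The number of anomalies in OC-SVM+

### A. Arbitrary privileged kernels

We first compare two samples that have the same privileged patterns.

**Lemma 2.** *Replace $x_k$ by $x'$, keep $z_k$, and mark the new solution by primes. Put $u=f^*(z_k)$ and $u'=f^{*\prime}(z_k)$. Then*
$$\nu l\|h-h'\|^2+(\delta_k-\delta_k')(u-u')+\alpha_k\big(f'(x_k)+u'\big)+\alpha_k'\big(f(x')+u\big)\le0. \tag{4}$$
*In particular, $\nu l\|h-h'\|^2\le\alpha_k+\alpha_k'$.*

We call the privileged features *noisy* if there is a measurable function $q>0$ such that
$$P(dx,dz)\ge q(x,z)\,P_X(dx)P_Z(dz). \tag{5}$$
This means that $Z$ never rules out a set of values of $X$ with certainty. The dependence may be arbitrarily strong. Every positive joint density satisfies (5).

**Theorem 1.** *Let $X$ have a density and a connected support, let $Z$ take values in a standard Borel space, and assume (5). Let the measurable positive semidefinite kernel $K^*$ and the number $\gamma>0$ depend on $l$ in any way.*

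*(a) If $N/l\to\nu$, then $\min\{\|f-f_\infty\|_\infty,\ \|f\|_\infty\}\to0$.*

*(b) If $X$ is bounded, then $N/l\to\nu$ if and only if $\|f-f_\infty\|_\infty\to0$.*

The proof moves an anomaly inside the domain while keeping its privileged pattern. By the $\nu$-property, its new coefficient $\delta_k'$ is typically close to $0$. Inequality (4) then forces its old coefficient $\alpha_k$ to be at least about $1$. The anomalies therefore use up nearly all of the sum $\sum_k\alpha_k=\nu l$, with the same weights as in OC-SVM.

### B. Empty rectangles

From now on, $Z\in\mathbb R^m$ and $K^*$ is the RBF kernel with bandwidth $\sigma^*$. The two privileged hyperparameters enter through
$$V=\left(\Lambda+\frac{\sqrt\Lambda}{\sigma^*}\right)^m,\qquad\Lambda=\log\left(e+\frac1\gamma\right). \tag{6}$$
The next lemma shows that, up to logarithmic factors, the correcting function has at most $V$ effective parameters.

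**Lemma 3.** *Let $v$ belong to the space of the RBF kernel on $\mathbb R^n$ with bandwidth $\sigma_0$. Let $T\ge1$, $\|v\|\le e^T$ and $0<M/\sigma_0\le e^T$. Then $v$ is within $e^{-T}$ on $[-M,M]^n$ of a polynomial of degree at most $C_n(T+M\sqrt T/\sigma_0)$ in each variable.*

By (1), the rectangle $A\times\{f^*\le0\}$ contains no training example, although its second side contains at least a fraction $1-\nu$ of the privileged patterns. The following theorem transfers this observation to the distribution.

**Theorem 2.** *Let $X$ have a bounded density, and let $\mathbb E\exp(|(X,Z)|^c)<\infty$ for some $c>0$. Put $\eta=(\log l)^C/l$, where $C$ is a large enough constant depending only on $P$ and $\sigma$. With probability tending to one, the following hold simultaneously for all $\nu,\gamma,\sigma^*$ and all solutions.*

*(a) $|N/l-\nu_l|\le\sqrt{\nu_l\eta}+\eta$.*

*(b) There is a Borel set $B\subset\mathbb R^m$ with $P_Z(B)\ge1-\nu-\sqrt{V\eta}$ and $P(A\times B)\le V\eta$.*

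No margin is assumed. The uniformity also covers values of $\nu,\gamma,\sigma^*$ selected from the data.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\nu$.*

*(a) If (5) holds with a constant $q$, then $N\le V(\log l)^{O(1)}$ with probability tending to one.*

*(b) Let $r$ be the maximal correlation of $X$ and $Z$. If $V\eta\to0$, then*
$$\frac Nl\le\frac{r^2\nu}{1-\nu+r^2\nu}+o(1).$$

*Proof.* (a) The claim is trivial if $\sqrt{V\eta}>(1-\nu)/2$. Otherwise $q\nu_l(1-\nu)/2\le V\eta$, and Theorem 2(a) applies.

(b) Put $u=P_X(A)$ and $v=P_Z(B)$. By the definition of maximal correlation,
$$uv-P(A\times B)\le r\sqrt{u(1-u)v(1-v)}.$$
Every limit point of such pairs has $v\ge1-\nu$ and $uv\le r^2(1-u)(1-v)$. Hence $u(1-\nu)\le r^2(1-u)\nu$. Solve for $u$ and use Theorem 2(a). ∎

The limit bound in (b) is strictly below $\nu$ whenever $r<1$. Part (a) applies to every density bounded above and away from zero on a product of two boxes. For fixed hyperparameters, such data yield only polylogarithmically many anomalies.

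### C. Exact exponent and limit domain

We now assume that $(X,Z)$ has a density $p$ such that, for every $\varepsilon>0$,
$$|\log p(w)+g(w)|\le\varepsilon g(w)+C_\varepsilon,\qquad w\in\mathbb R^{d+m}. \tag{7}$$
Here $g$ is continuous, positive away from the origin, and positively homogeneous of degree $\beta>0$. Nondegenerate normal laws and their finite mixtures satisfy (7). Condition (7) implies that both marginal densities are bounded and that the assumptions of Lemma 1 and Theorem 2 hold. Define
$$g_0(x)=g(x,0),\qquad g_1(x)=\min_zg(x,z),\qquad\theta=1-\min_{x\ne0}\frac{g_1(x)}{g_0(x)}\in[0,1).$$

We allow nonrandom hyperparameters that satisfy, for some $a,b\ge0$,
$$\sigma^*=l^{-a+o(1)},\qquad\Lambda=l^{b+o(1)},\qquad\sigma^*=O(1),\qquad\gamma=O\big(l(\sigma^*)^m\big). \tag{8}$$
Then
$$V=l^{s+o(1)},\qquad s=m\max\{b,\ a+b/2\}.$$
Fixed hyperparameters give $s=0$. For fixed $\sigma^*$, so do the scalings $\gamma\propto1/l$ and $\gamma\propto l$ used in [3].

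The next lemma is a counterpart of Lemma 3. It says that $f^*$ can cheaply provide individual slacks to somewhat fewer than $V$ examples.

**Lemma 4.** *Assume (7) and (8), and let $t>1-s$. Let $\xi=\xi^{(l)}$ be nonrandom measurable functions from $\mathbb R^{d+m}$ to $[0,2]$ with*
$$\sup_z\int\xi(x,z)p(x,z)\,dx\le l^{-t+o(1)}.$$
*Put $\xi_k=\xi(x_k,z_k)$. Then there is a random $\Psi\in\mathcal H^*$ such that $\Psi(z_k)\ge\xi_k$ for all $k$, and*
$$\frac1l\sum_k\big(\Psi(z_k)-\xi_k\big)\to0,\qquad\lambda\|\Psi\|^2\to0.$$

**Theorem 3.** *Assume (7) and (8).*

*(a) If $s<1$, then*
$$\nu_l=l^{-(1-\theta)(1-s)+o(1)},\qquad1+N=l^{1-(1-\theta)(1-s)+o(1)}.$$

*(b) If $s<1$, then the volume of the symmetric difference between $(\log l)^{-1/\beta}\Omega$ and $\{x:g(x,0)\le1-s\}$ tends to zero.*

*(c) If $s>1$, then $\|f-f_\infty\|_\infty\to0$, and both $N/l$ and $\nu_l$ tend to $\nu$.*

Below the threshold $s=1$, neither the exponent nor the limit domain depends on $\nu$ or $\sigma$.

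For $s=0$ the theorem has a geometric meaning. After scaling by $(\log l)^{-1/\beta}$, the sample fills the body $\{g\le1\}$, and the original patterns fill its projection $\{g_1\le1\}$. OC-SVM+ learns the *central section* $\{g_0\le1\}$. The exponent $\theta$ counts the examples that lie in the projection but outside the section.

## V. Examples

### A. Normal data

Let $(X,Z)$ be normal with nonsingular covariance $\Sigma$. Then $g(w)=\frac12w^\top\Sigma^{-1}w$, and
$$g_0(x)=\tfrac12x^\top\Sigma_{X|Z}^{-1}x,\qquad g_1(x)=\tfrac12x^\top\Sigma_X^{-1}x,$$
where $\Sigma_{X|Z}=\Sigma_X-\Sigma_{XZ}\Sigma_Z^{-1}\Sigma_{ZX}$. The minimum of $g_1/g_0$ is the least eigenvalue of $\Sigma_X^{-1}\Sigma_{X|Z}$. It equals $1-r^2$, where $r$ is the largest canonical correlation. For fixed hyperparameters, therefore,
$$1+N=l^{r^2+o(1)},$$
and, in the sense of Theorem 3(b), the domain is the ellipsoid $x^\top\Sigma_{X|Z}^{-1}x\le2\log l$.

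Now keep $\sigma^*$ fixed and take $\gamma=\exp(-l^b)$. The alarm probability is $l^{-(1-r^2)(1-mb)+o(1)}$ for $b<1/m$, and it tends to $\nu$ for $b>1/m$. In particular, no polynomial decrease of $\gamma$ restores the $\nu$-property.

### B. Contaminated data

A finite mixture of normal laws with a common covariance has the same $g$ as each component. If $X$ and $Z$ are independent within the components, then $\theta=0$, and fixed hyperparameters give $1+N=l^{o(1)}$. Thus OC-SVM+ eventually flags a vanishing fraction of every component. This includes a contaminating component that $Z$ identifies with very high accuracy.

## VI. Discussion and future work

The results concern exact solutions, a fixed original bandwidth, and the sign of $f$. They do not describe the ranking of examples by $f$, which is what average precision measures in [2], [3]. The $o(1)$ terms may decay slowly, so the exponents should not be read as numerical predictions for small samples.

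The theorems are consistent with the earlier synthetic experiments. In [2], the privileged features are functions of the original ones, so (5) fails. In [3], the privileged feature reveals the sign of one coordinate almost without error, so large and nearly empty rectangles exist.

Three questions remain open. The first is the limiting fraction in the critical window $s=1$, where Theorem 1 applies but Theorem 3 does not. The second is whether the alternative $\|f\|_\infty\to0$ in Theorem 1(a) can occur for unbounded $X$. The third is the behavior of the $\tau$-approximate solutions returned by SMO with a fixed tolerance.

## VII. Conclusion

For light-tailed data and the usual scalings of the hyperparameters, the fraction of anomalies in OC-SVM+ vanishes polynomially. Its exponent is determined by the joint tails of the original and privileged features and does not depend on $\nu$. The fraction $\nu$ returns when the correcting function has polynomially more effective parameters than there are examples, and then the model has the same limit as OC-SVM. For bounded original features with noisy privileged ones, no privileged kernel gives the fraction $\nu$ together with a different limit.

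## Appendix A. Abbreviations

| Abbreviation | Definition |
|---|---|
| OC-SVM | One-class Support Vector Machine |
| OC-SVM+ | OC-SVM with privileged information |
| RBF | Radial basis function |
| SMO | Sequential Minimal Optimization |

## Appendix B. Results used

**(B1)** (Steinwart et al. [16].) The functions
$$e_k(x)=\left(\frac{(2/\sigma_0^2)^{|k|}}{k!}\right)^{1/2}x^ke^{-|x|^2/\sigma_0^2},\qquad k\in\mathbb Z_{\ge0}^n,$$
form an orthonormal basis of the RBF space with bandwidth $\sigma_0$. By the Cauchy–Schwarz inequality, each $v$ in this space extends to an entire function with $|v(\zeta)|\le\|v\|\exp(2|\operatorname{Im}\zeta|^2/\sigma_0^2)$.

**(B2)** (Cartan's estimate; Levin [17, Chapter I, Theorem 11].) Let $F$ be entire, $F(0)=1$, and $0<\epsilon\le3e/2$. In the disc $|\zeta|\le R$, outside discs whose radii sum to at most $4\epsilon R$,
$$\log|F(\zeta)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log\max_{|w|=2eR}|F(w)|.$$

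**(B3)** (Vapnik–Chervonenkis inequalities; Boucheron et al. [18, Theorem 5.1].) Let a class of sets have growth function $\Pi$, and put $\Delta=(\log\Pi(2l)+\log(4/\epsilon))/l$. With probability at least $1-2\epsilon$, every set $D$ of the class satisfies
$$|P(D)-P_l(D)|\le2\sqrt{\Delta\max\{P(D),P_l(D)\}}.$$
If $v$ ranges over a space of functions of dimension $W$, the sets $\{v<0\}$ have growth function at most $(n+1)^W$ on $n$ points. The same holds for their complements.

## Appendix C. Proofs

### Proof of Lemma 1

Functions in the unit ball of $\mathcal H$ are bounded by $1$, uniformly Lipschitz and real analytic, and they vanish at infinity. The ball is weakly compact. Hence $\mathcal F_c$ is compact under locally uniform convergence for every $c\ge0$. Taking finite nets on a large ball of $\mathbb R^d$, we obtain a uniform law of large numbers for $\{\varphi\circ f:f\in\mathcal F_0\}$ whenever $\varphi$ is Lipschitz.

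(a) For $\rho>0$, the analytic function $h-\rho$ is not identically zero, so its zero set is null. Compactness and Fatou's lemma give $\omega_c(t)\to0$. The remaining claims follow by placing the indicators between Lipschitz functions.

(b) Along a subsequence, $h_n$ and $h_n'$ have a common limit $\bar h$, and the intercepts have limits $\bar\rho,\bar\rho'\ge c$. Dominated convergence gives $P_X(\bar h<\bar\rho)=P_X(\bar h<\bar\rho')=\nu$. If $\bar\rho<\bar\rho'$, the open set $\{\bar\rho<\bar h<\bar\rho'\}$ meets the connected support of $X$. It then has positive probability, which is a contradiction. The opposite inequality is excluded in the same way.

(c) The function $I$ is convex and continuous. It is coercive, since
$$I\ge\tfrac12\|h\|^2-\rho+(\rho-\|h\|)_+/\nu .$$
So it has a minimizer $(h_\infty,\rho_\infty)$.

Take $h=K(0,\cdot)$ and $\rho>0$ with $P_X(h<\rho)<\nu$. Small positive multiples of this pair give $I<0$. Since $I(0,\rho)\ge0$ for all $\rho$, we have $h_\infty\ne0$. Scaling as in Proposition 1 gives $\rho_\infty\ge\|h_\infty\|^2>0$.

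The zero set of $f_\infty$ is therefore null, and differentiating in $\rho$ gives $P_X(f_\infty<0)=\nu$. Hence $\rho_\infty\le\|h_\infty\|$, which implies $\|h_\infty\|\le1$. Finally, strong convexity in $h$ gives
$$I(h,\rho)\ge\min I+\tfrac12\|h-h_\infty\|^2. \tag{9}$$
So $h_\infty$ is unique, and $\rho_\infty$ is unique by (b).

(d) The uniform law gives $I(h,\rho)\to\min I$. By (9), $h\to h_\infty$ in norm. Then $I(h_\infty,\rho)\to\min I$, and uniqueness gives $\rho\to\rho_\infty$. The last claim holds because $P_X(f_\infty=0)=0$. ∎

### Proof of Lemma 2

Write $x_j'$ for the original patterns of the new sample, and put $u_j=f^*(z_j)$, $u_j'=f^{*\prime}(z_j)$. All four families of coefficients sum to $\nu l$, so the intercepts cancel in the following consequences of (2):
$$\nu l\|h-h'\|^2=\sum_j\big[\alpha_j(f-f')(x_j)-\alpha_j'(f-f')(x_j')\big],$$
$$\gamma\|h^*-h^{*\prime}\|^2=\sum_j(\alpha_j-\delta_j-\alpha_j'+\delta_j')(u_j-u_j').$$
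By (3), the sum of the right-hand sides equals
$$-\sum_j\Big[(\delta_j-\delta_j')(u_j-u_j')+\alpha_j\big(f'(x_j)+u_j'\big)+\alpha_j'\big(f(x_j')+u_j\big)\Big].$$
The first term in the bracket is nonnegative for every $j$, by (3). For $j\ne k$, the other two are nonnegative by feasibility. This proves (4).

Moreover, $f'(x_k)+u'\ge f'(x_k)-f'(x')\ge-1$, and likewise $f(x')+u\ge-1$. This gives the last claim. ∎

### Proof of Theorem 1

Assume $N/l\to\nu$. Fix $c\in(0,1)$ and let $\mathcal E=\{\rho\ge c\}$. Outside $\mathcal E$, Proposition 1 gives $\|f\|_\infty\le\sqrt c$. For part (a), it therefore suffices to prove that $\mathbf 1_{\mathcal E}\|f-f_\infty\|_\infty\to0$.

*Step 1: stability.* Choose $k$ uniformly at random, independently of the sample. Given the sample and $k$, draw $x'$ from the conditional law of $X$ given $Z=z_k$, and replace $x_k$ by $x'$. The new sample has the same law as the old one and is independent of $k$. Thus $\mathbb E\alpha_k=\mathbb E\alpha_k'=\nu$, and Lemma 2 gives
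$$\mathbb E\|h-h'\|^2\le2/l .$$

On $\mathcal E$ we have $\|h\|\ge c$. Hence $\rho'\ge\|h'\|^2\ge c^2/4$ there, except on an event of vanishing probability. Both anomaly fractions tend to $\nu$, so parts (a) and (b) of Lemma 1 give
$$D_l:=\mathbf 1_{\mathcal E}\|f-f'\|_\infty\to0 .$$

*Step 2: few anomalies have a small coefficient.* Fix $t\in(0,1)$, and fix $t_0>0$ with $\omega_c(t_0)<(1-\nu)/4$. Let
$$G=\mathcal E\cap\{f(x_k)\le-t,\ \alpha_k\le1-t\},\qquad G'=G\cap\{f(x')\ge t_0\}.$$
Suppose that $G'$ occurs and $D_l<\min(t_0,t^2/2)$. Then $f'(x')>0$. We claim that $\delta_k'>t/2$.

Otherwise $u'\le0$ by (3). Also $u\ge t$, $\delta_k=1$ and $f(x')+u>0$. From (4) and $\alpha_k(f(x_k)+u)=0$, we obtain
$$(1-t/2)(u-u')\le\alpha_k\big(f(x_k)-f'(x_k)+u-u'\big)\le D_l+(1-t)(u-u').$$
This gives $D_l\ge t^2/2$, a contradiction.

By Proposition 1(a), $\mathbb E[\delta_k'\mathbf 1\{f'(x')\ge0\}]=\nu-\mathbb EN/l\to0$. The claim and Markov's inequality now give $\Pr(G')\to0$.

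By (5), for almost every $z$, each set of $P_X$-measure at least $(1-\nu)/2$ has conditional probability given $Z=z$ at least
$$\mu(z)=\sup_{n\ge1}\frac1n\Big(\frac{1-\nu}2-P_X\big(q(\cdot,z)<1/n\big)\Big)>0 .$$
On $\mathcal E$, the set $\{f\ge t_0\}$ has such measure, except on an event of vanishing probability. The event $G$ does not depend on $x'$, so
$$\mathbb E[\mathbf 1_G\,\mu(z_k)]\le\Pr(G')+o(1)\to0 .$$
For every $\epsilon>0$, it follows that $\Pr(G)\le P_Z(\mu\le\epsilon)+o(1)$. Hence $\Pr(G)\to0$.

*Step 3: identification of the limit.* Put $a_j=\mathbf 1\{x_j\in A\}$. On $\mathcal E$,
$$\frac1l\sum_j(a_j-\alpha_j)_+\le P_l(|f|\le t)+t+\Pr(G\mid\text{sample})\le\omega_c(2t)+t+o(1).$$
Here $t$ is arbitrary, and $\sum_j(\alpha_j-a_j)=\nu l-N=o(l)$. Therefore $\mathbf 1_{\mathcal E}\sum_j|\alpha_j-a_j|=o(l)$.

The pair
$$\Big(h-\frac1{\nu l}\sum_ja_jK(x_j,\cdot),\ \ \frac N{\nu l}-1\Big)$$
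is a subgradient of $I_l$ at $(h,\rho)$. By (2), its norm is $o(1)$ on $\mathcal E$. Convexity gives $I_l(h,\rho)\le I_l(h_\infty,\rho_\infty)+o(1)$ on $\mathcal E$. Apply Lemma 1(d) to the function that equals $f$ on $\mathcal E$ and $f_\infty$ otherwise. This proves (a).

If the support of $X$ has finite diameter $d_0$, then (2) gives
$$\|f\|_\infty\ge\rho\ge\|h\|^2\ge e^{-d_0^2/\sigma^2}.$$
So (a) yields one implication of (b). The other follows from Lemma 1(d). ∎

### Proof of Lemma 3

Put $\epsilon=\min(1,\sigma_0\sqrt T/M)$, so that $1/\epsilon\le e^T$. Substitute $\zeta_j=M(w_j+w_j^{-1})/2$ with $e^{-\epsilon}\le|w_j|\le e^\epsilon$. Then $|\operatorname{Im}\zeta_j|\le M\sinh\epsilon\le2\sigma_0\sqrt T$, and (B1) gives $|v(\zeta)|\le e^{(1+8n)T}$.

By Cauchy's estimate, the Chebyshev coefficient of $v$ with multi-index $k$ is at most $2^ne^{(1+8n)T-\epsilon|k|}$ in absolute value. Truncating at degree $D$ in each variable leaves an error of at most
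$$n2^n(2/\epsilon)^ne^{(1+8n)T-\epsilon D}.$$
This is at most $e^{-T}$ for some $D\le C_nT/\epsilon$, and $T/\epsilon\le T+M\sqrt T/\sigma_0$. ∎

### Proof of Theorem 2

Put $M=(\log l)^{\max(1,2/c)}$. For large $l$, the complement of the cube $[-M,M]^{d+m}$ has probability at most $l^{-2}$. We work on the event that all examples lie in this cube. Put $T=M^4$ and $\varepsilon=e^{-T}$.

*Step 1: $f$ is rarely close to zero.* Fix $y\in\mathbb R^{d-1}$. By (2), $h(2M,y)\le e^{-M^2/\sigma^2}\le1/(2l)$. Since $\rho\ge1/l$, we have $|f(2M,y)|\ge1/(2l)$. The entire function
$$F(\zeta)=f(2M+\zeta,y)/f(2M,y)$$
therefore satisfies $\log|F|\le O(M^2)$ for $|\zeta|\le6eM$, by (B1).

Apply (B2) with $R=3M$ and $\epsilon=l^{-2}$. For $t\in[-M,M]$ outside a set of length $24M/l^2$,
$$|f(t,y)|\ge\exp(-O(M^2\log l))>4\varepsilon .$$
The constants do not depend on $y$ or on the solution. Integrating over $y$ and using the bounded density, we get
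$$P_X\big(\{|f|\le4\varepsilon\}\cap[-M,M]^d\big)\le1/l \tag{10}$$
for large $l$.

*Step 2: polynomial approximation.* By Lemma 3, $f$ is within $\varepsilon$ on $[-M,M]^d$ of a polynomial $\tilde f$ of degree $O(M^4)$ in each variable. Let $A_-$ and $A_+$ be the parts of this cube where $\tilde f<-3\varepsilon$ and $\tilde f<\varepsilon$, respectively. By (10),
$$A_-\subset A\cap[-M,M]^d\subset A_+,\qquad P_X(A_+\setminus A_-)\le1/l. \tag{11}$$

Part (b) is trivial if $V>l$, so for that part assume $V\le l$. Then $1/\sigma^*\le l$. Proposition 1 gives $\|h^*\|\le\lambda^{-1/2}\le e^{\Lambda T}$. We apply Lemma 3 with $\Lambda T$ in place of $T$. It gives a polynomial $\tilde f^*$, of degree $O(M^4V^{1/m})$ in each variable, that is within $\varepsilon$ of $f^*$ on $[-M,M]^m$. Let
$$B=\{z\in[-M,M]^m:\tilde f^*(z)\le\varepsilon\}.$$
This set contains every $z_k$ with $f^*(z_k)\le0$. On $A_-\times B$ we have $f<-2\varepsilon$ and $f^*\le2\varepsilon$. By Proposition 1(a) and (1),
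$$P_l(Z\in B)\ge1-\nu,\qquad P_l(A_-\times B)=0. \tag{12}$$

*Step 3: passage to $P$.* For each integer $n\le l^2$, consider all products of a polynomial sublevel set of degree $O(M^4)$ in the first cube and one of degree at most $n$ in the second. Apply (B3) to each of these classes with $\epsilon=l^{-3}$. All the inequalities hold simultaneously with probability tending to one, with
$$\Delta=O\big((M^{4d}+(n+1)^m)\log l\big)/l .$$
Constant polynomials give the whole cubes, so the classes also control marginal probabilities, up to an error $l^{-2}$.

Taking $n=0$ and using (11) proves (a). Taking $n$ equal to the degree of $\tilde f^*$ and using (12) gives
$$P_Z(B)\ge1-\nu-2\sqrt\Delta,\qquad P(A_-\times B)\le4\Delta,$$
with $\Delta\le V(\log l)^{O(1)}/l$. Together with (11), this proves (b). ∎

### Proof of Lemma 4

Take $M$ as in the preceding proof. We first construct $\psi\in\mathcal H^*$ such that
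$$\psi\ge0,\qquad\psi(0)=1,\qquad\int_{[-2M,2M]^m}\psi\le l^{-s+o(1)}, \tag{13}$$
and such that $\|\psi\|\le e^{\Lambda/4}$ for large $l$ if $b>0$. Write $z^{(j)}$ for the coordinates of $z$.

*Case $b=0$.* Take $\psi=K^*(0,\cdot)$. Its integral is $O((\sigma^*)^m)$, and $s=ma$.

*Case $0<b\le2a$.* Put $n=\lfloor\sqrt{\Lambda/m}\rfloor$ and
$$\psi(z)=K^*(0,z)\prod_{j=1}^m\Big|\frac1n\sum_{k=0}^{n-1}e^{ikz^{(j)}/\sigma^*}\Big|^2 .$$
Each factor of the product has period $2\pi\sigma^*$ and mean $1/n$. Summing over the periods gives $\int\psi=O((\sigma^*/n)^m)=l^{-s+o(1)}$.

The product is an average of functions $\cos(v\cdot z)$ with $|\sigma^*v|^2\le mn^2$. By (B1), the function $K^*(0,z)\cos(v\cdot z)$ has norm at most $\exp(|\sigma^*v|^2/4)\le e^{\Lambda/4}$.

*Case $b>2a$.* Take an odd $n\sim\Lambda/(\log l)^2$, and put $Y(u)=T_n(u)/(nu)$, where $T_n$ is the Chebyshev polynomial. Then $Y$ is a polynomial with $|Y(0)|=1$. The absolute values of its coefficients sum to at most $3^n$, and $|Y(u)|\le\min(1,1/(n|u|))$ on $[-1,1]$. Set
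$$\psi(z)=K^*(0,z)\prod_{j=1}^mY\Big(\frac{z^{(j)}}{2M}\Big)^2 .$$
The integral in (13) is at most $(8M/n)^m=l^{-s+o(1)}$. Expanding the product in monomials, and using (B1) with $\sigma^*=O(1)$, gives $\log\|\psi\|\le O(n\log n)=o(\Lambda)$.

Now put $\Psi=\sum_k\xi_k\psi(\cdot-z_k)$. By (13), $\Psi(z_k)\ge\xi_k$. In the expectations below, we restrict to the event that all examples lie in the cube. For $j\ne k$, integrating first over $(x_k,z_k)$ bounds the contribution of $\xi_k\psi(z_j-z_k)$ by $l^{-t-s+o(1)}$. Therefore
$$\mathbb E\,\frac1l\sum_j\big(\Psi(z_j)-\xi_j\big)\le l^{1-t-s+o(1)}\to0 .$$

If $b>0$, then $\gamma\le2e^{-\Lambda}$ for large $l$. Translations preserve the norm, so
$$\lambda\|\Psi\|^2\le4\lambda l^2\|\psi\|^2=O(le^{-\Lambda/2})\to0 .$$

If $b=0$, then $\|\Psi\|^2=\sum_j\xi_j\Psi(z_j)$. The restricted expectation of $\xi_j$ is at most $(2M)^ml^{-t+o(1)}$. The same integration gives
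$$\mathbb E\|\Psi\|^2\le l^{1-t+o(1)}\big(2+l^{1-t-s+o(1)}\big).$$
By (8), $\lambda=O((\sigma^*)^m)\le l^{-s+o(1)}$. Hence $\lambda\|\Psi\|^2\to0$. ∎

### Proof of parts (a) and (b) of Theorem 3

Put $R=(\log l)^{1/\beta}$ and $S_t=\{g_0\le t\}$. These sets are compact, and $|S_t|=t^{d/\beta}|S_1|$. By (7), uniformly for $y$ and $z$ in bounded sets,
$$p(Ry,Rz)=l^{-g(y,z)+o(1)},\qquad p(Ry,z)=l^{-g_0(y)+o(1)}. \tag{14}$$
Also, $p(w)\le C'\exp(-c'|w|^\beta)$ for some $C',c'>0$. We can therefore choose $C_0$ so that $S_1\subset\{|y|\le C_0\}$ and, for large $l$,
$$P\big(|(X,Z)|>C_0R\big)\le l^{-2},\qquad\sup_z\int_{|x|>C_0R}p(x,z)\,dx\le l^{-2}. \tag{15}$$
All fixed powers of $R$ are $l^{o(1)}$.

*Step 1: the upper bound on $\nu_l$.* Since $s<1$, Theorem 2 gives a set $B$ with $P_Z(B)\ge1-\nu-o(1)$ and $P(A\times B)\le l^{s-1+o(1)}$. The intersection of $B$ with a large fixed ball has probability at least $(1-\nu)/2$. Its volume is bounded below, because $Z$ has a bounded density.

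Let $\hat A=R^{-1}A\cap\{|y|\le C_0\}$. The second relation in (14) yields
$$\int_{\hat A}l^{-g_0(y)}\,dy\le l^{s-1+o(1)}. \tag{16}$$
Now use (15), the first relation in (14), the inequality $g(y,z)\ge(1-\theta)g_0(y)$, and Hölder's inequality:
$$\nu_l\le l^{-2}+l^{o(1)}\int_{\hat A}l^{-(1-\theta)g_0}\le l^{-2}+l^{o(1)}\Big(\int_{\hat A}l^{-g_0}\Big)^{1-\theta}\le l^{-(1-\theta)(1-s)+o(1)} .$$

For $t<1-s$, inequality (16) also gives $|\hat A\cap S_t|\le l^{t+s-1+o(1)}\to0$. Consequently,
$$|S_{1-s}\setminus R^{-1}\Omega|\to0. \tag{17}$$

*Step 2: the volume of the domain.* Fix $0<\varepsilon<\nu/6$ and put $t=1-s+\varepsilon<2$. We construct a feasible point of (1) with $\rho_0=1$. Let
$$h_0=\frac{c_l}\kappa\int_{RS_{t+\varepsilon}}K(y,\cdot)\,dy .$$
The distance from $RS_t$ to the complement of $RS_{t+\varepsilon}$ tends to infinity. So we can choose $c_l\to1$ such that $h_0\ge1$ on $RS_t$. Moreover,
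$$h_0\ge0,\qquad\|h_0\|^2\le c_l^2R^d|S_{t+\varepsilon}|/\kappa .$$

Next, put $\kappa^*=\int K^*(0,y)\,dy$ and
$$\chi=\frac1{\kappa^*}\int_{|y|\le r_0}K^*(y,\cdot)\,dy .$$
Then $0\le\chi\le1$. For $|z|>r_0$ we have $\chi(z)\le1/2$, because the ball lies on one side of a hyperplane through $z$. Since $\sigma^*=O(1)$, we can fix $r_0$ so that $\mathbb E(1-\chi(Z))\le\varepsilon$ for all $l$. Also $\|\chi\|^2=O((\sigma^*)^{-m})$, and (8) gives $\lambda\|\chi\|^2=O(1)$.

Let $\xi$ be the indicator of $\{x\notin RS_t,\ |z|\le r_0\}$. By (14) and (15), it satisfies the hypothesis of Lemma 4, and $\mathbb E\xi(X,Z)\to0$. Take $\Psi$ from that lemma, and set
$$f_0=h_0-1,\qquad f_0^*=2(1-\chi)+\Psi .$$
Every $f_0^*(z_k)$ is nonnegative. If $x_k\in RS_t$, then $f_0(x_k)\ge0$. If $x_k\notin RS_t$, then $f_0(x_k)\ge-1$, and either $2(1-\chi(z_k))\ge1$ or $\Psi(z_k)\ge1$. Thus the point is feasible. Its values satisfy
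$$U_0\ge1-2\varepsilon/\nu-o(1),\qquad Q_0\le(1+o(1))R^d|S_{t+\varepsilon}|/\kappa .$$

Apply Proposition 1(d), and then let $\varepsilon\to0$. We obtain $|R^{-1}\Omega|\le|S_{1-s}|+o(1)$. Together with (17), this proves (b).

*Step 3: the lower bound on $\nu_l$.* Fix $\varepsilon>0$. By homogeneity and the definition of $\theta$, there is a point $(y_0,z_0)$ with
$$g_0(y_0)=1-s+\varepsilon,\qquad g(y_0,z_0)=(1-\theta)(1-s+\varepsilon).$$
Choose balls $D\ni y_0$ and $D^*\ni z_0$ such that $D$ misses $S_{1-s}$ and $g\le(1-\theta)(1-s)+2\varepsilon$ on $D\times D^*$. By (b), $|D\cap R^{-1}A|\to|D|$. Integrating the first relation in (14) over $(D\cap R^{-1}A)\times D^*$ gives
$$\nu_l\ge l^{-(1-\theta)(1-s)-2\varepsilon+o(1)} .$$
Since $\varepsilon$ is arbitrary, the formula for $\nu_l$ follows.

If $(1-\theta)(1-s)<1$, then $\eta/\nu_l\to0$, and Theorem 2(a) gives $N/(l\nu_l)\to1$. If $(1-\theta)(1-s)=1$, it gives $1\le1+N\le l^{o(1)}$. This proves (a). ∎

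### Proof of part (c) of Theorem 3

Since $s>1$, Lemma 4 applies with $t=0$ and $\xi(x,z)=(-f_\infty(x))_+$. The pair of functions $(f_\infty,\Psi)$ is feasible in (1), and its objective equals $I_l(h_\infty,\rho_\infty)+o(1)$.

At the solution of (1), feasibility gives $f^*(z_k)_+\ge(-f(x_k))_+$ for every $k$. Therefore
$$I_l(h,\rho)\le J\le I_l(h_\infty,\rho_\infty)+o(1).$$
By Proposition 1, $f\in\mathcal F_0$. Lemma 1(d) completes the proof. ∎
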